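# A CHANGE-OF-VARIABLES PROOF OF ASYMPTOTIC NORMALITY FOR FIRST-ORDER FINITE-DIFFERENCE STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combettes and Pesquet stated that a Stein statistic built from the finite differences of a noisy image is asymptotically normal, and that its covariance has a strongly consistent estimate. We give a short proof in which one Gaussian change of variables yields the mean, the covariance, and the limit law. No central limit theorem is invoked. The image is stationary and finitely dependent, and the noise is independent, white, and Gaussian. The test functions are linearly independent, continuous, and piecewise differentiable, with square-integrable values and derivatives. Almost sure consistency holds along increasing sequences of $N\times M$ windows, and as a double limit under an $L\log L$ condition. If the test functions span the constants, these two almost sure statements are proved for $N=O(M)$. Counterexamples show that neither qualification can simply be omitted.

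## 1. INTRODUCTION

Consider an $N\times M$ image observed through the model

$$y=L\overline x+u, \tag{1}$$

where $L$ is linear and $u$ is Gaussian white noise. In [6], Stein's identity [16] is applied to the finite differences of $y$ to produce convex confidence sets for $\overline x$. These sets are calibrated by [6, Theorem 4], which concerns a vector statistic $S$ and an observable matrix $V$. It asserts that $\mathsf{Cov}(S)^{-1}V\to I$ almost surely and that $V^{-1/2}S$ is asymptotically standard normal.

For the proof, [6] refers to the report [7], which we have not seen. The route it indicates has two parts. First, the covariances of the summands of $S$ are computed, which calls for repeated Gaussian integration by parts (see [3, 11] for such computations). Second, their finite range of dependence is exploited, for which one needs a central limit theorem for dependent random fields, such as those of [5, 13]. Normal approximations for general Stein statistics are developed in [4]. The linear approximation used there requires a negligible Jacobian term, which is not the situation here.

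We replace both parts by one computation. Shifting the noise slightly multiplies its density, Jacobian included, by $\exp(tS-t^2V/2)$, up to a cubic error. This factor has mean one. Letting $t\to0$ gives the mean and covariance of $S$, and taking $t$ of order $(NM)^{-1/2}$ gives the normal limit. There is no integration by parts and no blocking argument. Dependence enters only through the law of large numbers for $V$.

The ingredients have a history. The change of variables is the finite-dimensional case of Ramer's formula [12]. Its link with Girsanov's formula is studied in [18], and conditions under which Gaussian divergences are exactly normal are given in [17]. Proving a central limit theorem by changing variables in a Laplace transform is an established method in random matrix theory [2, 9]. The variance identity that we recover is due to Stein [16]; see also [3]. Our contribution is the observation that this method produces exactly the pair $(S,V)$ of [6] and proves the theorem without additional smoothness.

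One point in the statement needs correction. If the almost sure limit in [6] is read as an unrestricted double limit, it is false under the hypotheses given there. Theorem 4 below specifies the senses in which we prove it. The normal limit and convergence in probability need no restriction on how $N,M\to+\infty$.

Section 2 contains the change of variables and Section 3 the main proof. Section 4 treats the exceptional case in which the test functions span the constants, and gives the counterexamples.

## 2. A CHANGE OF VARIABLES FOR FIRST-ORDER FINITE DIFFERENCES

Throughout, $X$ is a real random field on $\mathbb Z^2$ (the field $L\overline X$ of [6]), $U$ is an i.i.d. centered Gaussian field with variance $\sigma^2>0$ that is independent of $X$, and $\psi=[\psi_1,\dots,\psi_q]^\top\colon\mathbb R\to\mathbb R^q$. For a site $i=(k,\ell)$, put $i^+=(k+1,\ell)$ and

$$A_i=\frac{X_{i^+}-X_i}{\sqrt2},\qquad C_i=\frac{U_{i^+}-U_i}{\sqrt2},\qquad B_i=A_i+C_i.$$

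Horizontal differences are handled by exchanging the coordinates.

The window $W=\{1,\dots,N-1\}\times\{1,\dots,M\}$ has $n=(N-1)M$ sites. The vector $C=(C_i)_{i\in W}$ has covariance $\sigma^2G$, where $G_{ii}=1$, $G_{ij}=-1/2$ for vertical neighbors, and $G_{ij}=0$ otherwise. The quantities $E_1^{N,M}$ and $V_1^{N,M}$ of [6] are

$$S=\sum_{i\in W}\big(\sigma^2\psi'(B_i)-C_i\psi(B_i)\big),$$

$$V=\sum_{i,j\in W}\big(\sigma^2G_{ij}\,\psi(B_i)\psi(B_j)^\top+\sigma^4G_{ij}^2\,\psi'(B_i)\psi'(B_j)^\top\big). \tag{2}$$

They are unchanged when $(X,U,\psi)$ is replaced by $(X/\sigma,U/\sigma,\sigma\psi(\sigma\,\cdot))$, so we take $\sigma=1$.

Write $S(f)$ and $V(f)$ for the same expressions with a scalar function $f$ in place of $\psi$. Then $a^\top S=S(a^\top\psi)$ and $a^\top Va=V(a^\top\psi)$ for $a\in\mathbb R^q$. With $F=(f(B_i))_{i\in W}$ and $\Lambda=\operatorname{diag}(f'(B_i))_{i\in W}$,

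$$S(f)=\operatorname{tr}(G\Lambda)-C^\top F,\qquad V(f)=F^\top GF+\operatorname{tr}\big((G\Lambda)^2\big). \tag{3}$$

The $C_i$ are linearly independent, so $G$ is positive definite. By Gershgorin's theorem, the spectrum of $G$ lies in $]0,2]$ and that of $(G_{ij}^2)$ in $[1/2,3/2]$. Hence

$$\frac12\sum_{i\in W}f'(B_i)^2\le V(f)\le2\sum_{i\in W}\big(f(B_i)^2+f'(B_i)^2\big). \tag{4}$$

**Lemma 1** *Let $f\in C_c^\infty(\mathbb R)$, set $\kappa=2\sup|f'|$, and let $t\in\mathbb R$ satisfy $\kappa|t|\le1/2$. Then*

$$\Big|\log\mathsf E\exp\Big(tS(f)-\frac{t^2}2V(f)\Big)\Big|\le n\kappa^3|t|^3. \tag{5}$$

*Proof.* Condition on $X$, so that $F$ and $\Lambda$ are functions of the value $c$ of $C$. The density $p(c)$ of $C$ is proportional to $\exp(-c^\top G^{-1}c/2)$. The map $c\mapsto c+tGF$ is the identity plus a smooth contraction, hence a diffeomorphism of $\mathbb R^n$. Its Jacobian matrix is $I+tG\Lambda$. Therefore

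$$1=\int p(c+tGF)\det(I+tG\Lambda)\,dc=\int e^{-tc^\top F-t^2F^\top GF/2}\det(I+tG\Lambda)\,p(c)\,dc.$$

The matrix $tG\Lambda$ is similar to $tG^{1/2}\Lambda G^{1/2}$, so its eigenvalues are real and at most $\kappa|t|$ in modulus. Since $|\log(1+\lambda)-\lambda+\lambda^2/2|\le|\lambda|^3$ for $|\lambda|\le1/2$,

$$\log\det(I+tG\Lambda)=t\operatorname{tr}(G\Lambda)-\frac{t^2}2\operatorname{tr}\big((G\Lambda)^2\big)+\rho,\qquad|\rho|\le n\kappa^3|t|^3.$$

Using (3) and averaging over $X$, we get $\mathsf E\exp(tS(f)-t^2V(f)/2+\rho)=1$, which implies (5). ∎

## 3. ASYMPTOTIC ANALYSIS

We now pass to the limit in (5). Below, $B_0$ denotes $B_{(0,0)}$.

**Assumption 2**

i) *$X$ is stationary and $K$-dependent: subfamilies whose index sets are at sup-norm distance greater than $K$ are independent;*

ii) *$\psi$ is continuous and piecewise differentiable, and $\xi=\|\psi(B_0)\|^2+\|\psi'(B_0)\|^2$ is integrable;*

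iii) *$\psi_1,\dots,\psi_q$ are linearly independent.*

Items i) and ii) are contained in [6, Assumption 2], whose decay condition on $\psi$ and moment condition on $X$ are not needed. Item iii) is implicit in [6], since $\mathsf{Cov}(S)$ is singular without it.

Let $H$ be the space of locally absolutely continuous functions $f$ with

$$\|f\|_H^2=\mathsf E\big(f(B_0)^2+f'(B_0)^2\big)<+\infty.$$

As a Gaussian convolution, the density of $B_0$ is continuous, positive, and bounded. Thus $\psi'$ is locally integrable. An everywhere differentiable function with integrable derivative is absolutely continuous [14, Theorem 7.21], and applying this on each piece shows that the components of $\psi$ lie in $H$. Moreover, $C_c^\infty(\mathbb R)$ is dense in $H$. Indeed, smooth cutoffs $f\chi(\cdot/R)$ tend to $f$ by dominated convergence, and they can then be mollified because the density is bounded.

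Call a sequence of sizes $(N,M)$ *increasing* if both coordinates are nondecreasing and tend to $+\infty$. Every sequence with $N,M\to+\infty$ has an increasing subsequence. It therefore suffices to check convergence in probability or in distribution along increasing sequences.

Let $f\in H$. The terms of $V(f)$ are integrable functions of $B_i$ or of $(B_i,B_{i^+})$. Terms of each type are i.i.d. when $i$ runs over a residue class modulo $(K+3)\mathbb Z^2$. Along an increasing sequence the windows are nested, so Kolmogorov's strong law, applied to each class, gives

$$\frac{V(f)}n\overset{\text{a.s.}}{\to}\tau(f)^2:=\lim_{N,M\to+\infty}\frac{\mathsf EV(f)}n. \tag{6}$$

By (4),

$$\tfrac12\,\mathsf Ef'(B_0)^2\le\tau(f)^2\le2\|f\|_H^2. \tag{7}$$

In particular, $\tau$ is a continuous seminorm on $H$.

**Lemma 3** *Suppose that Assumption 2.i) holds and let $f\in H$. Then, for every window,*

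$$\mathsf ES(f)=0,\qquad\mathsf ES(f)^2=\mathsf EV(f)\le2n\|f\|_H^2. \tag{8}$$

*Moreover, as $N,M\to+\infty$, $S(f)/\sqrt n$ converges in distribution to the centered normal law with variance $\tau(f)^2$.*

*Proof.* First let $f\in C_c^\infty(\mathbb R)$. For a fixed window, $V(f)$ is bounded and $S(f)$ grows at most linearly in $C$. We may therefore differentiate under the expectation in (5). That expectation is $1+O(t^3)$, so its first two derivatives at $0$ vanish. These derivatives are $\mathsf ES(f)$ and $\mathsf ES(f)^2-\mathsf EV(f)$. Together with (4), this proves (8).

Now set $T=S(f)/\sqrt n$ and $v=V(f)/n$. Taking $t=s/\sqrt n$ in (5) gives

$$(\forall s\in\mathbb R)\qquad\mathsf E\,e^{sT-s^2v/2}\to1. \tag{9}$$

By (4), $v$ is bounded by a constant, so (9) shows that $\mathsf Ee^{2sT}$ stays bounded. By Cauchy–Schwarz, (6), and bounded convergence, we may then replace $v$ by $\tau(f)^2$ in (9). Thus $\mathsf Ee^{sT}\to e^{s^2\tau(f)^2/2}$ for all real $s$. Pointwise convergence of moment generating functions implies convergence in distribution [8], which settles the smooth case.

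For general $f\in H$, take $f_m\in C_c^\infty(\mathbb R)$ with $f_m\to f$ in $H$. For a fixed window, $S(f_m)\to S(f)$ in $L^1$ by Cauchy–Schwarz, and the sequence is Cauchy in $L^2$ by (8). Hence it converges to $S(f)$ in $L^2$. Since the quadratic form $\mathsf EV(\cdot)$ is continuous by (4), (8) extends to $H$. Consequently

$$\mathsf E\,|S(f)-S(f_m)|^2/n\le2\|f-f_m\|_H^2$$

uniformly in the window, while $\tau(f_m)\to\tau(f)$. The normal limit therefore passes from $f_m$ to $f$. ∎

**Theorem 4** *Suppose that Assumption 2 holds, set $Q=\mathsf{Cov}(S)$, and let $\mathcal N$ be a standard normal vector in $\mathbb R^q$. Then $Q=\mathsf EV$, this matrix is invertible for large $N$ and $M$, and:*

i) *as $N,M\to+\infty$, $V^{-1/2}S\overset{\text{d}}{\to}\mathcal N$ and $Q^{-1}V\to I$ in probability;*

ii) *$Q^{-1}V\overset{\text{a.s.}}{\to}I$ along every increasing sequence of sizes;*

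iii) *if $\mathsf E(\xi\log^+\xi)<+\infty$, then $Q^{-1}V\overset{\text{a.s.}}{\to}I$ as a double limit, that is, as $\min\{N,M\}\to+\infty$.*

*If the constant function $1$ lies in the span of $\psi_1,\dots,\psi_q$, then ii) and iii) are asserted only for sizes with $N\le cM$, where $c>0$ is arbitrary but fixed.*

The matrix $V$ is positive definite with probability tending to one. Elsewhere, $V^{-1/2}$ may be defined arbitrarily.

*Proof when $1$ is not in the span.* Apply (6) and Lemma 3 to $f=a^\top\psi$ for $a\in\mathbb R^q$, and let $\Sigma$ be the symmetric matrix with $a^\top\Sigma a=\tau(a^\top\psi)^2$. By polarization and the Cramér–Wold device, along increasing sequences,

$$Q=\mathsf EV,\qquad Q/n\to\Sigma,\qquad V/n\overset{\text{a.s.}}{\to}\Sigma,\qquad S/\sqrt n\overset{\text{d}}{\to}\Sigma^{1/2}\mathcal N. \tag{10}$$

For $a\ne0$, the function $a^\top\psi$ is not constant, so $a^\top\Sigma a>0$ by (7). Thus $\Sigma$ is positive definite. This gives ii), and Slutsky's lemma gives i).

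For iii), replace Kolmogorov's law in (6) by its two-parameter version [15]: the averages of an i.i.d. array $(\eta_{k,\ell})$ over $\{1,\dots,N\}\times\{1,\dots,M\}$ converge almost surely to the mean as $\min\{N,M\}\to+\infty$, provided that $\mathsf E(|\eta_{1,1}|\log^+|\eta_{1,1}|)<+\infty$. The terms of $V$ satisfy this condition because $2|xy|\le x^2+y^2$. ∎

The two test functions used in [6, Section 4] are odd, linearly independent, and bounded with bounded derivatives. For them, iii) holds with no restriction on the sizes.

Note also that the proof of i) just given uses $K$-dependence only to obtain (6) in probability. By the mean ergodic theorem, i) therefore holds for every stationary ergodic $X$, provided that Assumptions 2.ii) and 2.iii) hold and $1$ is not in the span.

## 4. CONSTANT FUNCTIONS AND COUNTEREXAMPLES

When $1$ lies in the span, $\Sigma$ is singular, because $S(1)$ telescopes to a boundary sum. We reduce this case to the previous one.

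*Proof of Theorem 4 when $1$ is in the span.* As before, $Q=\mathsf EV$. For an invertible matrix $P$, replacing $\psi$ by $P\psi$ has two effects. It replaces $Q^{-1}V$ by $P^{-\top}Q^{-1}VP^\top$, and it multiplies $Q^{-1/2}S$ by the deterministic orthogonal matrix $(PQP^\top)^{-1/2}PQ^{1/2}$. Neither change affects convergence to $I$ or to $\mathcal N$, the latter by compactness of the orthogonal group. To study these two quantities, we may thus assume that $\psi=(g,1)$ with $\mathsf Eg(B_0)=0$. The case already proved applies to $g$, whose statistics we denote by $S_g,V_g,Q_g$. If $q=1$, the blocks involving $g$ are absent.

*The covariance.* Let $N\ge3$. The sum $\sum_jG_{ij}$ equals $1/2$ when $i$ is in the first or last row of $W$, and $0$ otherwise. With $r_{k,M}=M^{-1}\sum_{\ell=1}^Mg(B_{(k,\ell)})$ and $b=(r_{1,M}+r_{N-1,M})/2$, we obtain

$$V=\begin{bmatrix}V_g&Mb\\Mb^\top&M\end{bmatrix},\quad Q=\begin{bmatrix}Q_g&0\\0&M\end{bmatrix},\quad Q^{-1}V=\begin{bmatrix}Q_g^{-1}V_g&MQ_g^{-1}b\\b^\top&1\end{bmatrix}. \tag{11}$$

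Since $Q_g^{-1}=O(1/n)$, it remains to show that $b\to0$.

For centered i.i.d. variables with finite variance and running averages $\overline\eta_j$, the probabilities $\mathsf P(\sup_{j\ge m}|\overline\eta_j|>\varepsilon)$ are summable in $m$ for every $\varepsilon>0$ [1]. Applying this to each coordinate and each residue class of $\ell$ modulo $K+3$ shows that

$$\pi_m=\mathsf P\Big(\sup_{M\ge m}\|r_{k,M}\|>\varepsilon\Big)$$

is summable. It does not depend on $k$. Hence $b\to0$ in probability, and $r_{1,M}\to0$ almost surely. Since $\sum_N\pi_{\lceil N/c\rceil}<+\infty$, the Borel–Cantelli lemma also gives $\sup_{M\ge N/c}\|r_{N-1,M}\|\to0$ almost surely. All the assertions on $Q^{-1}V$ follow.

*The limit law.* The variable

$$\frac{S(1)}{\sqrt M}=\frac1{\sqrt{2M}}\sum_{\ell=1}^M\big(U_{(1,\ell)}-U_{(N,\ell)}\big)$$

is standard normal. By (8) for one-row windows, deleting the first and last rows from the sum $S_g$ changes it by $O(\sqrt M)=o(\sqrt n)$ in $L^2$. What remains does not involve rows $1$ and $N$ of $U$, so it is independent of $S(1)$. Therefore $Q^{-1/2}S\overset{\text{d}}{\to}\mathcal N$.

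Return to the original $\psi$ and set $R=V^{-1/2}Q^{1/2}$. Along any sequence on which $Q^{-1}V\to I$, the eigenvalues of the symmetric matrix $R^\top R=Q^{1/2}V^{-1}Q^{1/2}$ tend to $1$. Also, $R$ is similar to the positive definite matrix $V^{-1/4}Q^{1/2}V^{-1/4}$. Hence $R$ is bounded, and each of its limit points is orthogonal with nonnegative spectrum, that is, equal to $I$. (See [10] for quantitative bounds of this kind.) Passing to almost surely convergent subsequences shows that $R\to I$ in probability. Thus $V^{-1/2}S=RQ^{-1/2}S\overset{\text{d}}{\to}\mathcal N$. ∎

In the next two examples, $X=0$, $\sigma=1$, and $\psi$ is smooth and bounded. All the hypotheses of [6, Assumption 2] hold. The variables $B_{(k,\ell)}$ with $k$ of a fixed parity are i.i.d. standard normal.

**Example 5** *The double limit can fail without the moment condition in iii).* We adapt the necessity argument of [15]. Let $\psi=(\cos h,\sin h)$, where $h'(v)=e^{v^2/4}/\sqrt{1+v^2}$. The variable

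$$\zeta_i=\|\psi'(B_i)\|^2=\frac{e^{B_i^2/2}}{1+B_i^2}$$

is integrable, but $\mathsf E(\zeta_i\log^+\zeta_i)=+\infty$. Fix $m\ge1$. The number of pairs $k,\ell\ge m$ with $k$ even and $k\ell<x$ is of order $x\log x$. The sum of $\mathsf P(\zeta_{(k,\ell)}>mk\ell)$ over all $k,\ell\ge m$ with $k$ even therefore diverges. By the second Borel–Cantelli lemma, almost surely, for every $m$, one of these events occurs.

By (4), $\operatorname{tr}V\ge\zeta_{(N-1,M)}/2$. Hence $\operatorname{tr}V/n$ has upper limit $+\infty$ as $\min\{N,M\}\to+\infty$. Since $Q/n\to\Sigma$, the matrix $Q^{-1}V$ almost surely fails to converge.

**Example 6** *If $1$ is in the span, ii) and iii) can fail for very elongated windows.* Let $\psi=(\tanh,1)$ and $M=\lceil\log\log N\rceil$. For even $N\ge4$, the events

$$\{B_{(N-1,\ell)}>1\text{ for all }1\le\ell\le M\}$$

are independent. Their probabilities $\mathsf P(B_0>1)^M$ are not summable, so $r_{N-1,M}\ge\tanh1$ infinitely often, almost surely. Since $r_{1,M}\to0$, the entry $b$ of $Q^{-1}V$ in (11) does not tend to $0$.

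## 5. REFERENCES

[1] L. E. Baum and M. Katz, "Convergence rates in the law of large numbers," *Trans. Amer. Math. Soc.*, vol. 120, pp. 108–123, 1965.

[2] F. Bekerman, T. Leblé, and S. Serfaty, "CLT for fluctuations of β-ensembles with general potential," arXiv:1706.09663, 2017.

[3] P. C. Bellec and C.-H. Zhang, "Second order Stein: SURE for SURE and other applications in high-dimensional inference," arXiv:1811.04121, 2018.

[4] P. C. Bellec and C.-H. Zhang, "De-biasing convex regularized estimators and interval estimation in linear models," arXiv:1912.11943, 2019.

[5] E. Bolthausen, "On the central limit theorem for stationary mixing random fields," *Ann. Probab.*, vol. 10, pp. 1047–1050, 1982.

[6] P. L. Combettes and J.-C. Pesquet, "Estimating first-order finite-difference information in image restoration problems," in *Proc. IEEE Int. Conf. Image Processing*, 2004.

[7] P. L. Combettes and J.-C. Pesquet, "Stein's principle in set theoretic estimation," Technical report, 2004.

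[8] J. H. Curtiss, "A note on the theory of moment generating functions," *Ann. Math. Stat.*, vol. 13, pp. 430–433, 1942.

[9] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.*, vol. 91, pp. 151–204, 1998.

[10] R. Mathias, "A bound for the matrix square root with application to eigenvector perturbation," *SIAM J. Matrix Anal. Appl.*, vol. 18, pp. 861–867, 1997.

[11] J.-C. Pesquet, A. Benazza-Benyahia, and C. Chaux, "A SURE approach for digital signal/image deconvolution problems," arXiv:0810.4807, 2008.

[12] R. Ramer, "On nonlinear transformations of Gaussian measures," *J. Funct. Anal.*, vol. 15, pp. 166–187, 1974.

[13] B. Rosén, "A note on asymptotic normality of sums of higher-dimensionally indexed random variables," *Ark. Mat.*, vol. 8, pp. 33–43, 1969.

[14] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York: McGraw-Hill, 1987.

[15] R. T. Smythe, "Strong laws of large numbers for $r$-dimensional arrays of random variables," *Ann. Probab.*, vol. 1, pp. 164–170, 1973.

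[16] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Stat.*, vol. 9, pp. 1135–1151, 1981.

[17] A. S. Üstünel and M. Zakai, "Random rotations of the Wiener path," *Probab. Theory Related Fields*, vol. 103, pp. 409–429, 1995.

[18] M. Zakai and O. Zeitouni, "When does the Ramer formula look like the Girsanov formula?" *Ann. Probab.*, vol. 20, pp. 1436–1440, 1992.
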